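# The Exponential Constant in Unimodal Matroid Bandit Optimization Is Not an Artifact

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the finite-time behavior of MAUB, the unimodal algorithm of Delage and Gaudel for matroid semi-bandits. Its guarantees contain a constant proportional to the number of bases, which has been attributed to loose analysis. We show that a nearly exponential constant is unavoidable for this algorithm. For every $\varepsilon>0$ and all large $n$, we construct an $n$-element matroid, with independent rewards in $[0,1]$ and gaps at least $1/4$, on which MAUB with high probability loses $n^{1-\varepsilon}$ in each of its first $2^{n^{1-\varepsilon}}$ rounds. The same holds with KL-UCB indices. We also prove a horizon-free upper bound on the constant. It shows that (i) the exponent is optimal up to a factor $n^{o(1)}$; and (ii) the constant is polynomial when all means are polynomially separated.

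## 1 Introduction

In a matroid semi-bandit, a learner repeatedly plays a basis of a matroid on $n$ elements and observes a random reward for each element played. The set $\mathcal B$ of bases can be exponentially large. Yet OMM [7] has a regret bound polynomial in $n$ at every horizon $T$, and KL-OSM [11] is asymptotically optimal. Both run the greedy algorithm in every round.

Delage and Gaudel [3] avoid this cost with MAUB. It keeps an empirically best basis, the *leader*, and explores only single exchanges around it. Exploration is driven by *local time*, the number of rounds for which the current leader has led. They prove that each suboptimal basis leads for $O(\log\log T)$ rounds in expectation. Summing over bases puts a factor $|\mathcal B|$ in the time complexity and in the lower-order term of the regret. Their experiments show no such factor. They attribute it to an analysis that handles each basis separately, and leave open a finer analysis for finite horizons.

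**Contributions.** We determine how far such an analysis can go.

1. With constant gaps, MAUB can suffer linear regret for $2^{n^{1-o(1)}}$ rounds and visit that many leaders (Theorem 5.4). Over the same period, OMM has regret $O(n^2)$. Neither a larger constant in the bonus nor a KL-UCB index prevents this.
2. The $\log\log T$ factor can be removed. The factor $|\mathcal B|$ can be replaced by $\min\{|\mathcal B|,\tilde O(n/\delta^2)\}$, where $\delta$ is the smallest distance between two means (Theorem 5.5). Hence the worst-case constant is $2^{n^{1-o(1)}}$ (Corollary 5.6).
3. The cause is local time. With global time, the same neighborhoods give polynomial regret (Proposition 5.7).

Section 2 reviews earlier work and Section 3 recalls the algorithm. Section 4 builds the hard instance, and Section 5 states the guarantees. The longer proofs are in the appendix.

## 2 Related Work

**Unimodal bandits.** Local time and the periodic forced play of the leader come from OSUB [2]. They were carried over to combinatorial problems in [4, 5] and to matroids in [3]. These analyses bound the time spent at each suboptimal leader separately. Strategies without forced exploration are given in [10]. We know of no earlier superpolynomial lower bound for MAUB. Table 1 compares the bounds.

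*Table 1: Bounds when every optimal element beats every other element by a constant. The last row holds with high probability on one such instance, at $T=2^{\lceil n^{1-\varepsilon}\rceil}$.*

| | Regret | Calls to greedy |
|---|---|---|
| OMM [7] | $O(n\log T+n^2)$ | $T$ |
| MAUB [3], as $T\to\infty$ | $O(n\log T)$ | $\lvert\mathcal B\rvert\,\mathrm{poly}(n)\log\log T$ |
| MAUB, Theorem 5.5 | $O(n\log T)+\mathrm{poly}(n)\min\{\lvert\mathcal B\rvert,\tilde O(\delta^{-2})\}$ | $\mathrm{poly}(n)\min\{\lvert\mathcal B\rvert,\tilde O(\delta^{-2})\}$ |
| MAUB, Theorem 5.4 | at least $n^{1-\varepsilon}T$ | at least $T/n$ |

**Reducing oracle calls.** Kim, Vojnović and Oh [6] obtain $\tilde O(\sqrt T)$ regret with doubly logarithmically many optimization calls. Nguyen and Dam [9] attain the optimal asymptotic regret on matroids with finitely many membership queries in expectation, using a different algorithm. Horizon-free oracle use is therefore known to be possible. Theorem 5.5 shows that the unmodified MAUB has it too.

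**Exponential constants.** The closest results in spirit concern combinatorial Thompson sampling, whose exponential constant is necessary [12, 13]. There, the learner waits for many posterior samples to be large at once. Our mechanism is different. It uses two classical ingredients: an optimal element with unlucky first samples, and the coding of circle rotations by binary sequences [8].

## 3 Background

We write $I+e$ and $I-e$ for adding and removing an element. Logarithms are natural unless a base is shown.

**Matroid semi-bandits.** Consider a loopless matroid on a set $E$ of size $n$, with rank $1\le D<n$ and bases $\mathcal B$. Each element $e$ has its own independent sequence of i.i.d. samples in $[0,1]$, with mean $\mu_e$. The means are distinct. In round $t$, the learner plays a basis $P(t)$ and sees the next sample of each of its elements. With $\mu_B=\sum_{e\in B}\mu_e$ and $B^*$ the best basis, the regret is
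$$R(T)=\sum_{t\le T}(\mu_{B^*}-\mu_{P(t)}).$$

For $e\notin B^*$, let $\sigma(e)$ be the element $x\in B^*$ of smallest mean such that $B^*-x+e\in\mathcal B$. Put
$$\Delta_e=\mu_{\sigma(e)}-\mu_e,\qquad \Delta=\min_{e\notin B^*}\Delta_e,\qquad \delta=\min_{e\ne e'}|\mu_e-\mu_{e'}|.$$

We use the symmetric exchange property [1]: for bases $B,B'$ and $y\in B'\setminus B$, some $x\in B\setminus B'$ makes both $B-x+y$ and $B'-y+x$ bases.

**MAUB [3, Algorithm 3].** The algorithm starts with one sample of each element. The *count* $N_e$ and the *estimate* $\hat\mu_e$ are the number and the average of the samples of $e$ seen before the current round. We write $N_e(t)$ for the count at the end of round $t$.

The first leader $L$ is the greedy basis for $\hat\mu$. An element $e\notin L$ is an *outsider*. Its *partner* $\sigma_t(e)$ is the first $x\in L$, in increasing order of estimates, such that $L-x+e\in\mathcal B$. Round $t$ has three steps.

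1. If some outsider has a larger estimate than its stored partner, recompute $L$ by greedy. In either case, bring the partners up to date. Call the resulting leader $L(t)$.
2. Let $l=l(t)=\#\{s\le t:L(s)=L(t)\}$. If $l\equiv1\pmod{n-D+1}$, the round is *forced* and $L$ is played.
3. Otherwise the round is *free*. Among $L$ and the bases $L-\sigma_t(e)+e$, play one that maximizes the sum of the indices $U(\hat\mu_x,N_x,l)$ of its elements $x$, where $U(p,N,l)=p+\sqrt{2\log l/N}$.

Playing $L-\sigma_t(e)+e$ is called *exploring* $e$. The *gain* of $e$ is its index minus that of its partner. An explored element has maximal and nonnegative gain, and a free round explores whenever some gain is positive. Ties may be broken arbitrarily.

## 4 An Instance That Keeps Local Time Small

An optimal element whose first $\Theta(\log\tau)$ samples are zero looks unattractive while local time stays below $\tau$. We therefore want the leader to keep moving to new bases.

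Suppose two elements compete for one slot, and each has an estimate inflated by one rare large sample. Playing the better one lowers its estimate until the other takes over. The two alternate according to a circle rotation, and many rotations with different angles together rarely repeat a pattern.

There are two difficulties. A rotation breaks at the next rare sample, so rotations must be restarted at every time scale. We make MAUB's own exploration restart them, reusing the same elements. But MAUB never explores at a new leader, so leaders must repeat, though not too often. Angles close to $1/2$ achieve this balance.

### 4.1 Admissible Indices

**Definition 4.1.** Let $\beta(N,l)=U(\frac12,N,l)-\frac12$. An index $U$ is *admissible* if there is an integer $C\ge1$ such that, for all $l\ge2$:

- **(A1)** $U(p,N,l)\ge p$, and $U$ is continuous and strictly increasing in $p$ and nonincreasing in $N$;
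- **(A2)** $\beta(u,l)>\beta(Cu,l)+\beta(v,l)$ whenever $u\ge1$ and $v\ge\max(Cu,l/10)$;
- **(A3)** $U(0,N,l)\le\frac12$ whenever $N\ge C\log l$.

**Lemma 4.2.** Suppose $0<f(l)\le c_0\log l$ for $l\ge2$. Then the UCB index $p+\sqrt{f(l)/N}$ and the KL-UCB index $\max\{p'\ge p:N\,\mathrm{kl}(p,p')\le f(l)\}$ are admissible.

*Proof.* Property (A1) is standard. The values at $p=0$ are $\sqrt{f/N}$ and $1-e^{-f/N}$, which gives (A3) for large $C$. For UCB, (A2) holds when $C>4$.

For KL-UCB, $\beta=\frac12\phi(2f/N)$ with $\phi(x)=\sqrt{1-e^{-x}}$. Put $x=2f/u$ and take $C>8\max(1,c_0)$. If $x\le C/8$, then
$$\phi(x)\ge\sqrt{x/(1+x)}>2\sqrt{x/C}\ge\phi(x/C)+\phi(2f/v).$$
Otherwise,
$$\phi(x)-\phi(x/C)\ge\tfrac12(e^{-x/C}-e^{-x})\ge\tfrac14e^{-2f/C}\ge\tfrac14(10v)^{-1/4}.$$
For large $C$ and all $v\ge C$, this exceeds $\sqrt{2c_0\log(10v)/v}\ge\phi(2f/v)$. ∎

### 4.2 The Instance

Fix $\varepsilon\in(0,1)$ and an admissible index. Throughout the lower bound, $n$ is large and implicit constants depend only on $\varepsilon$ and $C$. Set
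$$h=\lceil n^{1-\varepsilon}\rceil,\quad T=2^h,\quad D=\lfloor n/5\rfloor,\quad \lambda=\lceil n^{\varepsilon/(8C+4)}\rceil,\quad d=\lceil10\log_2n\rceil,\quad m=d(h+1)\lambda^3,$$
$$w_1=\lambda^4,\quad w_2=h\lambda^4,\quad w_3=T,\quad k=200,\quad \tau=3k^2w_1,\quad N_0=\lceil C\log\tau\rceil.$$
These choices give
$$m\tau^{2C}=O(h\lambda^{8C+3}\log n)=o(n),\qquad N_0=\Theta(\log n).\tag{1}$$

Let $t_0=2^{j_0}$ be the least power of two that is at least $n\sqrt{\log n}$. A *scale* is an integer $j$ with $j_0\le j<h$. Its *window* is the set of rounds $I_j=(2^j,2^{j+1}]$. Put $\nu_j=2^j/(32Cn)$.

By (A2) and continuity, we can fix $0<\eta\le T^{-2}$ such that
$$U(\tfrac12,u,l)-U(\tfrac12+\eta,v,l)>U(\tfrac12+\eta,Cu,l)-\tfrac12\tag{2}$$
for the finitely many positive integers with $2\le l\le T$ and $\max(Cu,l/10)\le v\le T$.

**The matroid.** Some elements are grouped into disjoint *categories*. A set is independent if it has at most $D$ elements and at most two from each category. This is a truncated partition matroid. Its elements are as follows.

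- There are $D$ **traps**, with Bernoulli rewards of distinct means in $[0.76,0.8]$.
- There are two **sink** categories of $D+2$ elements each, with constant rewards $\rho_e$.
- There are $m$ **clock** categories of three elements each, described below.
- For each scale $j$ there are $\lambda^3$ **fuses**. Each returns $0$ with probability $2^{-j}$, and $\rho_e$ otherwise.
- The remaining elements, at least $3D/2$ of them, are **buffers** with constant rewards $\rho_e$.

Buffers have $\rho_e\in(\frac12,\frac12+\frac\eta3)$. Sink elements, clock elements and fuses have $\rho_e\in(\frac12+\frac\eta3,\frac12+\frac{2\eta}3)$. These values are distinct, except that the three elements of a clock share one value $\rho$.

**The clocks.** For each residue modulo $d$ there are $\lambda^3$ clocks of type 1 and $h\lambda^3$ clocks of type 2. The *scales of a clock* are those in its residue class. A clock of type $q$ has a parameter $z\in\{0,\dots,Z_q-1\}$, where $Z_q=\lceil200T/w_q\rceil$. These parameters are fixed in Lemma 5.1.

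Call the elements of a clock $a,b,c$. Each of their samples has a *class* $i$ and a *weight* $w$. Its value is $\rho+w\,\omega_i$, where $\omega_i=\eta T^{-10(4h-i)}$. Each scale $j$ of the clock contributes the following possible outcomes.

| Element | Name | Class | Probability | Weight |
|---|---|---|---|---|
| $a$ | tick | $4j$ | $2^{-j}/\lambda$ | $2T+z$ |
| $b$ | tick | $4j$ | $2^{-j}/\lambda$ | $2T-z+T^{-2}$ |
| $c$ | push | $4j+1$ | $1/\nu_j$ | $1$ |
| $a$ | reset | $4j+2$ | $2^{-j}$ | $1$ |
| $b$ | reset | $4j+3$ | $2^{-j}$ | $1$ |

With the remaining probability, $c$, $a$ and $b$ return classes $1$, $2$ and $3$ respectively, with weight $1$.

All clock samples lie in $(\frac12,\frac12+\eta)$. The largest scale of a clock ensures $\mu_c<\mu_a<\mu_b$. A generic choice of the values $\rho$ thus makes all means distinct, for every choice of the parameters $z$. The traps form $B^*$, and $\Delta\ge1/4$.

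## 5 Theoretical Analysis

### 5.1 Regret Lower Bound

Call an element *high* if its estimate exceeds $1/2$, and *low* otherwise. Counts are at most $T+1$, so a high trap has estimate above $\frac12+\eta$. For the same reason, a fuse that has returned $0$ stays low. Every high element other than a buffer has a larger estimate than every buffer.

A trap is *deep* if its first $N_0$ samples are zero. A round $t\le T$ is *regular* if every deep trap has count at most $N_0$ at its start. All rounds before a regular round are regular.

**Lemma 5.1** (Good samples, proof in App. B). For some choice of the parameters $z$, the event $\mathcal G$ defined in App. B has probability $1-o(1)$. It depends only on the sample sequences, and it implies that at least $4m$ traps are deep.

The rest of the argument is deterministic and takes place on $\mathcal G$.

**Lemma 5.2** (Shape of the leader, proof in App. C). In a regular round:

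1. The leader contains the two elements of largest estimate in each category, at least one buffer, and every high fuse. It contains no deep trap and none of the $\lfloor D/2\rfloor$ lowest buffers. All its elements were high at the last call to greedy.
2. An outsider in a category has its partner in that category. All other outsiders have a common partner, which is a buffer or is low.

The next lemma is the core of the proof.

**Lemma 5.3** (Small local time, proof in Apps. D and E). No basis leads more than $k^2w_1$ regular rounds of one window. Moreover, $l(t)\le\tau$ in every regular round $t>4t_0$.

**Theorem 5.4.** Fix $\varepsilon\in(0,1)$ and an admissible index, such as that of MAUB. For every large $n$, there is an instance with $n$ elements, independent rewards in $[0,1]$, distinct means and $\Delta\ge1/4$ with the following property. For $T=2^{\lceil n^{1-\varepsilon}\rceil}$, with probability $1-o(1)$,
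$$R(t)\ge n^{1-\varepsilon}\,t\quad\text{for all }t\le T,$$
and at least $T/n$ distinct bases lead during the first $T$ rounds.

*Proof.* We show by induction that, on $\mathcal G$, all rounds up to $T$ are regular. Round 1 is regular. Let round $t$ be regular, and let $e$ be a deep trap with count $N_0$. It is an outsider with estimate $0$, and it has the same partner as every outsider buffer. It suffices to find, in a free round, such a buffer with a strictly larger index.

If $t>4t_0$, then $l(t)\le\tau$. By (A3), the index of $e$ is at most $1/2$, and every buffer has a larger index.

If $t\le4t_0$, consider the $\lfloor D/2\rfloor$ lowest buffers. They have never been in the leader, so together they have been played at most $t$ times. One of them has count $O(\sqrt{\log n})$, which is at most $N_0$ by (1). Its index exceeds that of $e$ by (A1).

So $e$ is not played, which completes the induction. Each round therefore misses at least $4m-1$ traps and costs at least $(4m-1)/4\ge h$. The last window has $T/2$ rounds, so it has at least $T/(2k^2w_1)\ge T/n$ leaders. ∎

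### 5.2 Regret Upper Bound and Calls to Greedy

We return to arbitrary instances and to the index of Section 3. Implicit constants are now absolute. Put
$$H=\frac n{\Delta^2}\log\frac n\Delta,\qquad W=\min\Big\{|\mathcal B|,\ \frac n{\delta^2}\log\frac n\delta\Big\}.$$

**Theorem 5.5** (Proof in App. F). Over an infinite run of MAUB, the number of rounds with a suboptimal leader and the number of calls to greedy both have expectation $O(HW)$. For every $T$,
$$\mathbb E R(T)\le\sum_{e\notin B^*}\frac{5\log T}{\Delta_e}+O(DHW).$$

**Corollary 5.6.** Over instances with $n$ elements and $\Delta\ge1/4$, and over all horizons, the supremum of
$$\mathbb E R(T)-\sum_{e\notin B^*}\frac{8\log T}{\Delta_e}$$
lies between $2^{n^{1-o(1)}}$ and $2^n\mathrm{poly}(n)$. So does the supremum of the expected number of calls to greedy. The same holds if $8$ is replaced by any larger polynomial in $n$.

*Proof.* Apply Theorem 5.4 for every $\varepsilon$, and Theorem 5.5 with $|\mathcal B|\le2^n$. ∎

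Finally, consider a variant without local time. It has no forced rounds and uses $\log t$ in place of $\log l$. It also repeats step 1 after updating the partners, so that no outsider has a larger estimate than its partner.

**Proposition 5.7** (Proof in App. F). This variant satisfies $\mathbb E R(T)=O\big(nD\Delta^{-2}\log(nT/\Delta)\big)$.

The proof of Theorem 5.4 is unaffected by repeating step 1. The improvement therefore comes from removing local time.

## 6 Discussion and Perspectives

No finer analysis can give MAUB a constant polynomial in $n$ and $1/\Delta$. A constant polynomial in $n$ and $1/\delta$ does hold, which is consistent with the experiments of [3]. The failure is caused by near-ties among elements that are all clearly suboptimal, and the logarithmic term of the regret does not reflect these near-ties.

The lower bound concerns this algorithm and its index variants. It needs very large $n$ and highly skewed rewards. We have not determined whether it extends to Gaussian rewards or to the ranking algorithms of [4, 5], nor whether the exact worst case is $2^{\Theta(n)}$.

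## References

[1] R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1969.

[2] R. Combes and A. Proutiere. Unimodal bandits: regret lower bounds and optimal algorithms. *ICML*, 2014.

[3] A. Delage and R. Gaudel. Efficient matroid bandit linear optimization leveraging unimodality. arXiv:2512.00605, version of December 2025.

[4] C.-S. Gauthier, R. Gaudel, E. Fromont and B. A. Lompo. Parametric graph for unimodal ranking bandit. *ICML*, 2021.

[5] C.-S. Gauthier, R. Gaudel and E. Fromont. UniRank: unimodal bandit algorithm for online ranking. *ICML*, 2022.

[6] J. Kim, M. Vojnović and M. Oh. Oracle-efficient combinatorial semi-bandits. *NeurIPS*, 2025.

[7] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi and B. Eriksson. Matroid bandits: fast combinatorial optimization with learning. *UAI*, 2014.

[8] M. Morse and G. A. Hedlund. Symbolic dynamics II. Sturmian trajectories. *Amer. J. Math.*, 1940.

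[9] N. Nguyen and T. Dam. Finite structural queries for asymptotically optimal matroid semi-bandits. arXiv:2612.34328, 2026.

[10] H. Saber, P. Ménard and O.-A. Maillard. Forced-exploration free strategies for unimodal bandits. arXiv:2006.16569, 2020.

[11] M. S. Talebi and A. Proutiere. An optimal algorithm for stochastic matroid bandit optimization. *AAMAS*, 2016.

[12] S. Wang and W. Chen. Thompson sampling for combinatorial semi-bandits. *ICML*, 2018.

[13] R. Zhang and R. Combes. On the suboptimality of Thompson sampling in high dimensions. *NeurIPS*, 2021.

## Appendix A: Proof Diagram

On $\mathcal G$, the induction follows this chain. Each step uses only rounds up to $t$.

> Round $t$ is regular → the leader has the intended shape (App. C) → exploration leaves rotations undisturbed (D.2, D.3) → most rounds are free (D.4) → every clock element is sampled (D.5) → clocks start on time (E.1) → local time is small (Lemma 5.3) → round $t+1$ is regular.

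## Appendix B: The Good Event

Define the constants $K=\lceil(24C+12)/\varepsilon\rceil$, $Q=(2K)!$ and $\theta=1/(1000C^2)$. Then $\lambda^K\ge n^3$. A *crossing* is a sample that turns an element from high to low or from low to high.

A clock is *primed* for one of its scales $j$ if both of the following hold.

- Each of $a,b$ has exactly one sample of class at least $4j$ among its first $2^{j+2}$ samples. This sample is a tick of scale $j$, at a position at most $\theta2^j$.
- The first sample of $c$ with class above $4j$ is at a position in $(\nu_j/2,\nu_j]$.

The event $\mathcal G$ is the intersection of the following events.

- **(G1)** At least $4m$ traps are deep.
- **(G2)** The first $T+1$ samples of all elements contain at most $n(\log n)^{1/4}$ crossings in total.
- **(G3)** For each scale $j$, some fuse has its first zero at a position $s+1$ with $s\in I_j$.
- **(G4)** For each clock and each of its scales $j$:
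  - (a) no element has a sample of class at least $4j$ among its first $2^j/n^5$ samples;
  - (b) for each element, the first $K$ samples of class at least $4j$ are not all of class $4j$;
  - (c) if $j-d\ge j_0$, both $a$ and $b$ have a reset of scale $j-d$ among their first $2^j/n^5$ samples.
- **(G5)** Let $j$ be any scale, $q\in\{1,2\}$, and $S$ any set of $k$ integers with pairwise distances in $[w_q,w_{q+1}]$. Then some clock primed for $j$ *separates* $S$. This means that, for $\alpha=\frac12+\frac z{4T}$, the set $\alpha S\bmod1$ lies in no arc of length $0.55$.

*Proof of Lemma 5.1.* Draw the parameters $z$ independently and uniformly. By averaging, it suffices to prove that $\mathcal G$ has probability $1-o(1)$ under the joint law.

For (G1), each trap is deep with probability at least $5^{-N_0}\ge\tau^{-2C}$. The claim follows from (1) and Chernoff's bound.

For (G2), a trap is low after $s$ samples with probability at most $e^{-s/8}$, so it has $O(1)$ crossings in expectation. A fuse has at most one crossing, and other elements have none. Markov's inequality applies.

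For (G3), each fuse of scale $j$ succeeds with probability $\Omega(1)$. The failure probability is at most $he^{-\Omega(\lambda^3)}$.

For (G4), fix an element and a scale. The three conditions fail with probabilities $O(n^{-4})$, at most $\lambda^{-K}$, and at most $e^{-n^5/2}$ respectively. There are at most $n^2$ such pairs.

For (G5), we first bound the probability of being primed. Each of $a,b$ meets its condition with probability at least
$$\lfloor\theta2^j\rfloor\,2^{-j}\lambda^{-1}(1-4\cdot2^{-j})^{2^{j+2}}=\Omega(1/\lambda).$$
Since $\nu_j\to\infty$, the condition on $c$ has probability $e^{-1/2}-e^{-1}+o(1)$. A clock is thus primed with probability $\Omega(\lambda^{-2})$, independently of $z$.

Next, a clock of type $q$ separates a fixed $S$ with probability at least $1/2$. To see this, put $\Sigma_r=\sum_{s\in S}e^{2\pi\mathrm i r\alpha s}$ for $r=1,2$. For $w_q\le u\le T$, summing a geometric series gives
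$$|\mathbb E e^{2\pi\mathrm i r\alpha u}|\le\frac1{Z_q\sin(\pi ru/(4T))}\le\frac{2T}{Z_qru}\le\frac1{100r}.$$
Hence $\mathbb E(|\Sigma_1|^2+|\Sigma_2|^2)\le2k+3k^2/200=k^2/40$.

On the other hand, $2\cos x-\cos2x\ge\frac12$ for $|x|\le0.55\pi$. If $S$ is not separated, measuring angles from the center of the arc gives $2|\Sigma_1|+|\Sigma_2|\ge k/2$. By Cauchy–Schwarz, $|\Sigma_1|^2+|\Sigma_2|^2\ge k^2/20$. Markov's inequality bounds the probability of this by $1/2$.

There are $h^{q-1}\lambda^3$ independent clocks of type $q$ with scale $j$. Separation is invariant under translation of $S$, and there are at most $w_{q+1}^k$ sets up to translation. So (G5) fails for type $q$ with probability at most
$$h\,w_{q+1}^k\exp(-\Omega(h^{q-1}\lambda)).$$
This is $o(1)$, because $\log w_2=O(\log n)$ and $\log w_3=O(h)$. ∎

## Appendix C: Shape of the Leader

**Order within a clock.** The *class of an element* is the largest class among its samples seen so far. It never decreases. An element of class $i$ has
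$$\omega_i/(T+1)\le\hat\mu-\rho\le4T\omega_i,$$
so a larger class means a larger estimate.

Only $a$ and $b$ can have equal classes, and the common class is then some $4j$. In that case, let $k_a,k_b$ be their numbers of ticks of scale $j$. By (G4b), $1\le k_a,k_b<K$. Put $S_a=k_a(2T+z)$ and $S_b=k_b(2T-z)$. Then
$$\hat\mu_a=\rho+\omega_{4j}\frac{S_a+r_a}{N_a},\qquad \hat\mu_b=\rho+\omega_{4j}\frac{S_b+k_bT^{-2}+r_b}{N_b},$$
where $r_a,r_b\in[0,T^{-7}]$ account for the lower classes. The number $(k_bT^{-2}+r_b)N_a-r_aN_b$ lies in $(0,1)$, while $S_aN_b-S_bN_a$ is an integer. So the two estimates are never equal, and
$$\hat\mu_a>\hat\mu_b\iff N_a<\alpha(N_a+N_b),\qquad\text{where }\alpha=\frac{S_a}{S_a+S_b}.\tag{3}$$
For a clock of type $q$,
$$\Big|\alpha-\frac{k_a}{k_a+k_b}\Big|\le\frac z{2(2T-z)}\le\frac{100}{w_q}.\tag{4}$$
When $k_a=k_b=1$, this $\alpha$ is the one in (G5), and it lies in $[0.5,0.55]$.

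*Proof of Lemma 5.2.* Consider a call to greedy in a regular round. It first takes the two best elements of each category and all high traps and fuses. These number at most $(2m+4)+(D-4m)+m<D$. It then completes the basis with the best buffers.

This proves item 1 at the time of a call. Between calls, the only claim that could fail is that the leader holds the two best elements of each clock. Item 2 needs only that each category has two elements in the leader and that the leader contains a buffer. Indeed, an outsider that belongs to no category can replace any element of the leader.

Suppose a clock has estimates ordered $e<x<y$ in round $t-1$, with outsider $e$, and greedy is not called in round $t$. By step 1, $e$ is still below $x$. Assume that $y$ is now below $e$. One of $e,x$ was not played in round $t-1$; call it $v$. Then $y$ has passed from above $v$ to below $v$, so $y$ and $v$ have equal classes in both rounds. The third element lies between them in one of the two rounds, so all three have the same class. This is impossible, and $e$ remains the lowest. ∎

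Step 1 tests the old partners, so the leader may lag behind the estimates. Call a round *clean* if the common partner is a buffer and no outsider has a larger estimate than its partner.

**Lemma C.1.** At most $n(\log n)^{1/4}$ regular rounds are not clean.

*Proof.* Round 1 and every round that calls greedy are clean. Consider another regular round $t$, and suppose that round $t-1$ had no crossing. Let $x$ be the common partner of round $t-1$. By step 1, its estimate is now at least that of every outsider attached to it, including a buffer. So $x$ is high, and was high in round $t-1$. Hence $x$ is a buffer, and all elements of the leader were and remain high. Thus $x$ is still the common partner. Outsiders in categories are below their partners by Lemma 5.2, so round $t$ is clean. Now apply (G2). ∎

## Appendix D: Exploration

**Lemma D.1.** In a regular free round $t$, let $e$ be an outsider in a category with $N_{\sigma_t(e)}\ge\max(CN_e,l(t)/10)$. Then some element $e'$ is explored. If $e'$ is in a category, or if the round is clean, then $N_{e'}<CN_e$.

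*Proof.* By (A1) and (2), the gain of $e$ exceeds $U(\frac12+\eta,CN_e,l)-\frac12>0$. In both stated cases, $\hat\mu_{e'}\le\frac12+\eta$ and $\hat\mu_{\sigma_t(e')}\ge\frac12$. So $N_{e'}\ge CN_e$ would make the gain of $e'$ smaller than that of $e$. ∎

**Lemma D.2.** A clock element explored in a regular round $t$ has count at most $4C(1+t/n)$.

*Proof.* This is trivial for $t<4C$. Otherwise, one of the two sink categories has been explored at most $(t-1)/2$ times. Its two elements in the leader have counts at least $t/2$. One of its $D$ outsiders has count at most $1+t/(2D)\le1+3t/n$. Since $t/2\ge C(1+3t/n)$ and $l(t)\le t$, Lemma D.1 applies to this outsider. ∎

A clock is *running* if $a$ and $b$ have equal classes and $c$ has a larger class. In round $s$, put
$$y_s=N_a-\alpha(N_a+N_b),\qquad\chi_s=\mathbb 1\{a\in L(s)\}.$$

**Lemma D.3.** On an interval of regular rounds $s\ge n$ in which a clock runs with fixed $j,k_a,k_b$,
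$$\chi_s=\mathbb 1\{y_s<0\},\qquad y_{s+1}=y_s+\chi_s-\alpha.\tag{5}$$
Consequently, $\chi_s$ is constant until $y_s$ enters $[-\alpha,1-\alpha)$, and $y_s$ then stays in that interval.

*Proof.* The first identity is (3). Every round plays $a$ or $b$, so $N_a+N_b\ge s$. By (3) and (4), the outsider has count at least
$$\min(\alpha,1-\alpha)\,s\ge s/(3K)>4C(1+s/n).$$
By Lemma D.2 it is not explored. The clock's two elements in the leader are therefore played, which gives the second identity. The last claim follows directly from (5). ∎

**Lemma D.4.** If round $t\ge t_0/8$ is regular, at most $t/10$ of the first $t$ rounds are forced or not clean.

*Proof.* Let $V_t$ be the number of distinct leaders up to round $t$. At most $V_t+t/(n-D+1)$ rounds are forced. By Lemma C.1, it suffices to show that $V_t=o(t)$, uniformly in $t\ge t_0/8$. We have
$$V_t\le n+Q+\#\{s\in[n,t-Q]:L(s+Q)\ne L(s)\}.$$

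The leader is determined by its clock elements and by the set of traps and fuses that were high at the last call to greedy. By (G2), this set changes at most $n(\log n)^{1/4}$ times. Each change accounts for at most $Q$ values of $s$.

Now fix a clock of type $q$. By (G4a), it has seen only $O(\log t)$ scales. By (G4b), we can split $[n,t]$ into $O(\log t)$ intervals on which the classes are constant, as are $k_a,k_b$ if the clock runs. Split each running interval once more, at the time $y_s$ enters $[-\alpha,1-\alpha)$. Pairs $(s,s+Q)$ that meet two intervals account for $O(\log t)$ values of $s$. The outsider is constant on non-running intervals, and on running intervals before that entry time.

On each remaining interval, consider
$$\psi_s=\chi_s+\dots+\chi_{s+Q-1}=Q\alpha+y_{s+Q}-y_s,\qquad p=\frac{Qk_a}{k_a+k_b}.$$
Both are integers at distance less than $1$ from $Q\alpha$. So the nonzero values of $\psi_s-p$ all have the same sign. By (4) and telescoping, their sum over $u$ consecutive values of $s$ has absolute value at most $100Qu/w_q+Q$. This bounds the number of $s$ with $\psi_s\ne p$. Since $\chi_{s+Q}-\chi_s=\psi_{s+1}-\psi_s$, the clock accounts for $O(t/w_q+\log t)$ values of $s$ in total.

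The sum of $1/w_q$ over all clocks is $2d/\lambda$. Using (1), we obtain
$$V_t=O\big(n(\log n)^{1/4}+td/\lambda+m\log t\big)=o(t).\qquad∎$$

**Lemma D.5.** If round $t\ge t_0/8$ is regular, every clock element $e$ has $N_e(t)>t/(4Cn)$.

*Proof.* Suppose $N_e(t)\le u=t/(4Cn)$. Every round that omits $e$ plays the other two elements of its clock. In rounds $s\in(t/5,t]$, their counts are thus at least $t/10\ge\max(Cu,l(s)/10)$. By Lemma D.4, at least $t/2$ of these rounds are free, are clean, and omit $e$.

In such a round, $e$ is an outsider. Otherwise it would have been replaced by an element of its clock with a smaller estimate and a larger count, whose gain is negative by (A1). By Lemma D.1, the round explores an element of count less than $Cu$. This can happen at most $nCu=t/4$ times, a contradiction. ∎

## Appendix E: Local Time

**Lemma E.1.** In every regular round $s\in I_j$, each clock primed for $j$ is running with $k_a=k_b=1$ and has $y_s\in[-\alpha,1-\alpha)$.

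*Proof.* Let $s^*$ be the round in which $c$ draws its first sample of class above $4j$. Lemma D.5 gives $N_c(2^j/8)>\nu_j$. Hence
$$\nu_j/2-1\le s^*\le2^j/8.$$

We claim that $c$ is an outsider in round $s^*$. If $j-d<j_0$, it has class $1$, and the claim is clear. Otherwise put $s_0=\lceil2^j/n^3\rceil$, so that $t_0\le s_0<s^*$. Lemma D.5 gives $N_a(s_0),N_b(s_0)\ge2^j/n^5$. By (G4c), both elements then have class at least $4(j-d)+2$. At the start of round $s^*$, the class of $c$ is at most $4(j-d)+1$. This proves the claim.

So $c$ is explored in round $s^*$, and Lemma D.2 gives $\nu_j/2-1\le4C(1+s^*/n)$. It follows that
$$s^*\ge\frac{2^j}{256C^2}-2n\ge2\theta2^j\ge n.$$
Every round that omits $c$ plays $a$ and $b$. Thus $N_a(s^*),N_b(s^*)\ge s^*-\nu_j\ge\theta2^j$, and both have drawn their tick.

From round $s^*+1$ to round $s$, the clock therefore runs with $k_a=k_b=1$. Initially $|y_{s^*+1}|\le s^*+1$. By (5), $y$ moves toward $[-\alpha,1-\alpha)$ by at least $0.45$ per round. It enters this interval by round $4(s^*+1)\le2^j$. ∎

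*Proof of Lemma 5.3.* Let $S_0$ be the set of regular rounds of $I_j$ with a given leader. Take any clock primed for $j$. By Lemma E.1, the values $y_s$ for $s\in S_0$ lie all in $[-\alpha,0)$ or all in $[0,1-\alpha)$. By (5), $y_s+\alpha s$ is constant modulo $1$. So $\alpha S_0\bmod1$ lies in an arc of length $0.55$.

By (G5), $S_0$ contains no $k$ points with pairwise distances in $[w_q,w_{q+1}]$, for $q=1,2$. Cover $S_0$ from left to right with intervals of $w_2$ consecutive integers, each starting at the first uncovered point. The case $q=2$ shows that fewer than $k$ intervals are used. Within each of them, the case $q=1$ gives a cover of $S_0$ by fewer than $k$ intervals of $w_1$ integers. Hence $|S_0|\le k^2w_1$.

Now let $t>4t_0$ be regular, so that $t\in I_j$ with $j\ge j_0+2$. By Lemma 5.2, a high fuse is in the leader and is not a partner, so it is played in every round. By (G3), some fuse first returns $0$ during $I_{j-2}$. This fuse belongs to every leader up to round $2^{j-2}$.

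The window $I_{j-1}$ has more than $k^2w_1$ rounds, so greedy is called during it. No later leader contains the fuse. Thus $L(t)$ can have led only in $I_{j-2}$, $I_{j-1}$ and $I_j$, and $l(t)\le3k^2w_1=\tau$. ∎

## Appendix F: Upper Bounds

Let $\xi=\Delta/8$, and let $\bar X_{e,s}$ be the average of the first $s$ samples of $e$. We use two random quantities.

- $M(x)$ is the largest $s$ such that $|\bar X_{e,s}-\mu_e|\ge x$ for some $e$, or $0$ if there is none.
- $l^*$ is the least integer $l\ge2$ such that $\bar X_{e,s}+\sqrt{2\log l/s}\ge\mu_e-\xi$ for all $e$ and $s$.

For $0<x\le1$, Hoeffding's inequality and a union bound give
$$\mathbb P(M(x)\ge s)\le3nx^{-2}e^{-2sx^2},\qquad\mathbb P(l^*>l)\le n\xi^{-2}l^{-4}.$$
So $\|M(x)\|_2=O(x^{-2}\log(n/x))$ and $\|l^*\|_2=O(n/\xi)$.

Choose an integer $l_0=O(H)$ such that $l\ge4n\xi^{-2}\log l$ for all $l\ge l_0$. Put
$$\Lambda=l^*+l_0+n(M(\xi)+1).$$
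Then $\|\Lambda\|_2=O(H)$.

**Lemma F.1.** Suppose the indices use a time $l\ge l^*$. Suppose also that each element of the leader $L\ne B^*$ has estimation error and bonus at most $\xi$. Then some outsider has gain at least $5\xi$.

*Proof.* Take $y\in B^*\setminus L$, and take $x\in L\setminus B^*$ by symmetric exchange. Then $\mu_y\ge\mu_{\sigma(x)}\ge\mu_x+8\xi$. The index of $y$ is at least $\mu_y-\xi$. The index of its partner is at most $\hat\mu_x+\xi\le\mu_x+2\xi$. ∎

*Proof of Theorem 5.5.*

**Rounds with $l\ge\Lambda$.** Forced plays ensure that each element of the leader has count at least $l/n$. Its estimation error and its bonus are therefore at most $\xi$. Its estimate moved by at most $n/l\le\xi/2$ in the previous round.

Every outsider then satisfies
$$\hat\mu_e\le\hat\mu_{\sigma_t(e)}+\xi.\tag{6}$$
This is clear if greedy was just called. Otherwise, step 1 gives $\hat\mu_e\le\hat\mu_{\sigma_{t-1}(e)}$. In round $t-1$, the estimate of $\sigma_{t-1}(e)$ was at most that of $\sigma_t(e)$, and each has since moved by at most $\xi/2$.

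**Time at one suboptimal leader.** Consider a free round with $l\ge\Lambda$ and $L\ne B^*$. By Lemma F.1 and (6), it explores an element with bonus at least $4\xi$, hence with count at most $\log l/(8\xi^2)$.

If $L$ led $2\Lambda$ rounds, at least $\lfloor\Lambda/2\rfloor$ of those with $\Lambda<l\le2\Lambda$ would be free. But there are at most $n\log(2\Lambda)/(8\xi^2)\le\Lambda/16$ explorations with such small counts. So every suboptimal basis leads fewer than $2\Lambda$ rounds.

**Number of leaders.** Let $V\le|\mathcal B|$ be the total number of distinct leaders. At its first appearance, a leader is greedy for the current estimates and is played. Let $A$ be the set of elements whose count exceeds $M(\delta/2)$ at that time.

At most $nM(\delta/2)$ new leaders contain an element outside $A$. Any other new leader is the empirically best basis contained in $A$. On $A$, the estimates are ordered like the means, so this basis is determined by $A$. The set $A$ only grows. Hence $V\le nM(\delta/2)+n+1$, and $\|V\|_2=O(W)$.

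At most $2\Lambda V$ rounds have a suboptimal leader, and $\mathbb E[\Lambda V]=O(HW)$ by Cauchy–Schwarz. Every call to greedy after the first changes the leader, so it is adjacent to such a round. This proves the first claim.

**Regret.** Consider a round with leader $B^*$ and $l\ge\Lambda$ that explores $e$. Its partner has mean in $[\mu_{\sigma(e)},\mu_{\sigma(e)}+2\xi]$, so the round costs at most $\min(1,5\Delta_e/4)$. If $N_e>M(\xi)$, a nonnegative gain requires
$$\sqrt{2\log T/N_e}\ge\Delta_e-2\xi\ge3\Delta_e/4.$$
These rounds therefore cost at most $nM(\xi)+\sum_e40\log T/(9\Delta_e)$ in total. At most $2\Lambda V$ rounds have a suboptimal leader or have $l<\Lambda$, and each costs at most $D$. Taking expectations completes the proof. ∎

*Proof of Proposition 5.7.* Let $M'=\max\{M(\xi),2\xi^{-2}\log T\}$. At most $nM'$ rounds play an element with count at most $M'$. Consider any other round $t\in[l^*,T]$.

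If $e$ is explored, its nonnegative gain and the inequality $\hat\mu_e\le\hat\mu_{\sigma_t(e)}$ force $N_{\sigma_t(e)}\ge N_e$. So all elements of $L(t)\cup P(t)$ have count above $M'$, and thus error and bonus at most $\xi$. In particular, the largest gain is at most $\xi$, and Lemma F.1 gives $L(t)=B^*$.

An explored element would then have gain at most $-\Delta+3\xi<0$. So $B^*$ is played. Hence $R(T)\le D(l^*+nM')$, and the bound follows by taking expectations. ∎
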